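# SUBLINEAR CONVERGENCE OF THE RESET DAVIDON VARIABLE METRIC METHOD ON A CONVEX POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Davidon's method with exact line searches, reset to a fixed matrix every $n+1$ steps, converges superlinearly by cycles at a minimizer with a positive definite Hessian. It is shown that without this hypothesis even linear convergence can fail. For each $n\ge3$ and each reset matrix, one strictly convex polynomial is constructed on which every reset period $m\ge4$ gives an error of exact order $k^{-1/2}$ after $k$ steps, from an open set of starting points depending on $m$. Its degree is bounded independently of $n$, and higher degrees give arbitrarily small exponents. Without resets, the error on the same polynomial falls faster than every power of $k$.

## Introduction

Two forms of the method of Davidon [4] and Fletcher and Powell [7] will be compared on the problem

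$$\text{minimize } f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is a convex polynomial with a unique minimizer $x^*$. Such an $f$ has bounded level sets. It is also strictly convex, since a polynomial which is affine on a segment is affine on the whole line. A prime denotes transposition. Superscripts count steps on vectors and matrices, and are powers on scalars.

**Davidon Variable Metric Method (DVMM)**

STEP 0: Choose $x^0$ and a symmetric positive definite matrix $H^0$.

STEP $k+1$: Stop if $g^k\equiv\nabla f(x^k)$ is zero. Otherwise let $x^{k+1}=x^k-t_kH^kg^k$, where $t_k>0$ minimizes $f$ along this ray. Put

$$\sigma^k\equiv x^{k+1}-x^k,\qquad y^k\equiv g^{k+1}-g^k,\qquad a_k\equiv(\sigma^k)'y^k,$$

$$H^{k+1}\equiv H^k-\frac{H^ky^k(y^k)'H^k}{(y^k)'H^ky^k}+\frac{\sigma^k(\sigma^k)'}{a_k}. \tag{2}$$

**Reset Davidon Variable Metric Method (RDVMM)**

Cycle $c$ $(c=1,2,\dots)$ consists of $m_c$ steps of the DVMM, begun with the same matrix $H^0$. Its points are $x_c^0,\dots,x_c^{m_c}=x_{c+1}^0$.

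McCormick [13] studied the case $m_c=n+1$. He proved that

$$\lim_{c\to\infty}\|x_c^n-x^*\|/\|x_c^0-x^*\|=0 \tag{3}$$

when $f\in C^2$ and the Hessian at the limit point $x^*$ is positive definite. For Lipschitz Hessians he obtained a quadratic rate on certain cycles. He closed by asking how the reset and original methods compare. The rates found for the original method by Powell [14] and Burmeister [1] also assume a positive definite Hessian.

This paper concerns what is left when that assumption is dropped. Theorem 1 gives a polynomial on which the limit in (3) is one, and on which no longer fixed period helps. Theorem 2 shows that the rate found is the exact worst case for this polynomial. Theorem 3 shows that the resets are the cause. Related work is discussed after the proofs.

Two known facts will be used. First, exact line searches give

$$(g^{k+1})'\sigma^k=0,\qquad a_k=-(g^k)'\sigma^k>0. \tag{4}$$

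Second, by Dixon's theorem [6], when line minimizers are unique the points generated from $x^0$ and $H^0$ are unchanged if (2) is replaced by the BFGS formula

$$H^{k+1}=\Big(I-\frac{\sigma^k(y^k)'}{a_k}\Big)H^k\Big(I-\frac{y^k(\sigma^k)'}{a_k}\Big)+\frac{\sigma^k(\sigma^k)'}{a_k}. \tag{5}$$

From here on $H^k$ and $t_k$ refer to (5), and all results hold for both methods. The letters $\alpha$ and $K$ denote positive constants which may change from line to line. The notation $A\asymp B$ means $\alpha B\le A\le KB$, and $\varphi\equiv(1+\sqrt5)/2$.

## Theorem 1 [Sublinear Convergence of the RDVMM]

There is an absolute constant $d$ with the following property. Given $n\ge3$, a symmetric positive definite $H^0$, and an odd integer $r\ge3$, there is a strictly convex polynomial $f$ on $R^n$, of degree at most $rd$ and with minimizer $x^*=0$, for which the following holds.

If: (i) the RDVMM is applied to $f$ with reset matrix $H^0$,

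(ii) $m_c\ge4$ for all $c$,

(iii) $\varphi^{m_c}/\log c\to0$ (in particular, if $\{m_c\}$ is bounded),

then there is a nonempty open set of starting points, depending on $\{m_c\}$, from each of which the method does not terminate and:

(a) $\|x_c^0\|\asymp c^{-1/(r-1)}$,

(b) $\|x_c^k\|/\|x_c^0\|\to1$ as $c\to\infty$, uniformly for $0\le k\le m_c$.

**Proof:** Near $x^*$ the matrix $H^0$ will be very small compared with the inverse curvature of $f$. This confines each cycle almost to the plane of its first two gradients. We first build a model on which minimization over such planes is periodic and stable, and then place the model in a polynomial.

A linear change of variables makes $H^0=I$. It is enough to treat $n=4$ with an $f$ which is even in its fourth variable, and an open set which contains points where that variable is zero. For $n=3$, set the fourth variable to zero. For $n>4$, replace it by the norm of the last $n-3$ variables. The result is again a convex polynomial, and each run stays in a four dimensional subspace where it coincides with a run for $n=4$.

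*The model.* Let $e_1,\dots,e_4$ be the coordinate vectors, $e\equiv(1,1,1,0)'/\sqrt3$, and $E\equiv I-ee'$. Let $S$ be the permutation $e_1\to e_2\to e_3\to e_1$ fixing $e_4$. Put $w_1\equiv(1,0,-1,0)'$, $w_2\equiv Sw_1$, $w_3\equiv Sw_2$. For $i=1,2,3$ define the convex sets

$$D_i\equiv\{\xi:\ \|E\xi\|<2,\ \ \xi_i>\xi_j+\tfrac18\ \text{ for } j\le3,\ j\ne i\}.$$

Let $F_0$ be the sum of $\frac\mu2\|E\xi\|^2$ and the convolution of $\max_{i\le3}(e_i-\mu w_i)'\xi$ with a smooth radial probability density. Take $\mu>0$ and the support of the density small. Then $F_0$ is smooth, invariant under $S$, and even in $\xi_4$. It satisfies

$$F_0(u+\zeta e)=Q_0(u)+\zeta/\sqrt3\quad(u\perp e),\qquad \nabla^2F_0\succeq\mu E, \tag{6}$$

$$\nabla F_0(\xi)=e_i+\mu(E\xi-w_i)\quad\text{on } D_i, \tag{7}$$

where $Q_0$ is the restriction of $F_0$ to $e^\perp$.

The *planar process* for a function $F$ and a point $\xi^0$ is defined as follows. The point $\xi^1$ minimizes $F$ along $-g^0$. Let $\Pi\equiv\operatorname{span}(g^0,g^1)$. For $k\ge1$, the point $\xi^{k+1}$ minimizes $F$ on the line through $\xi^k$ which is parallel to $\Pi$ and orthogonal to $y^{k-1}$. Here $g^k,\sigma^k,y^k,a_k$ are formed from $F$ and $\{\xi^k\}$. Put $\rho_k\equiv\|\sigma^k\|$ and $v^k\equiv\sigma^k/\rho_k$.

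For $F_0$ and $\xi^0=w_1$ we have $\Pi=\operatorname{span}(e_1,e_2)$, and (7) gives the following points.

| $k$ | $(\xi^k)'$ | $g^k$ |
|---|---|---|
| 0 | $(1,0,-1,0)$ | $e_1$ |
| 1 | $(-2,0,-1,0)$ | $e_2$ |
| 2 | $(-\frac72,-\frac32,-1,0)$ | $e_3+\frac{3\mu}2(e_2-e_1)$ |
| 3 | $(-\frac54,-\frac32,-1,0)+O(\mu)$ | $e_3+O(\mu)$ |
| 4 | $(-2,-3,-1,0)$ | $e_3$ |

The first three directions are $-e_1$, $-e_1-e_2$ and $e_1-\frac{3\mu}2(e_1+e_2)$. The last three points lie in $D_3$, where $F_0$ is quadratic. The last two steps are therefore conjugate, that is $E\sigma^2\perp E\sigma^3$, and they end at the minimizer of $F_0$ on $\xi^0+\Pi$. This remains true for $\xi^0\in e^\perp$ near $w_1$. Thus $T(\xi^0)\equiv E\xi^4$ is a smooth map with $T(w_1)=w_3$, and $ST$ fixes $w_1$.

We show that this fixed point attracts. Write

$$g^0=e_1+\delta^0,\quad g^1=e_2+\delta^1,\quad g^4=e_3+\delta^4,\qquad \delta^0=(-\beta-\gamma,\ \beta,\ \gamma,\ \theta)'.$$

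By (7), each $\delta^k$ is $\mu$ times the change in $E\xi^k$. The following relations hold to first order. The vector $\delta^1-(1-3\mu)\delta^0$ is a multiple of $Ee_1$, and $g^1\perp g^0$ gives $\delta^1_1=-\beta$. Since $\delta^1\perp e$,

$$\delta^1_3=\tfrac12[3\mu\beta+(1-3\mu)\gamma],\qquad \delta^1_4=(1-3\mu)\theta .$$

Orthogonality of $g^4$ to $g^0$ and $g^1$ gives $\delta^4_1=-\gamma$ and $\delta^4_2=-\delta^1_3$. Also $\xi^0-\xi^4$ is a combination of $g^0$ and $g^1$ whose unperturbed coefficients are both 3, so $\delta_4^4=(1-3\mu)^2\theta$. The derivative of $ST$ is therefore

$$(\beta,\gamma,\theta)\mapsto\big(-\gamma,\ -\tfrac12[3\mu\beta+(1-3\mu)\gamma],\ (1-3\mu)^2\theta\big). \tag{8}$$

One eigenvalue is $(1-3\mu)^2$, and the others tend to $0$ and $-\frac12$ as $\mu\to0$. Fix $\mu$ so small that all three have modulus less than one. In a suitable norm on $e^\perp$, every small closed ball $W_1$ about $w_1$ then satisfies $ST(W_1)\subset\operatorname{int}W_1$. Put $W\equiv W_1\cup SW_1\cup S^{-1}W_1$.

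The model must be perturbed so that the planar process never terminates. Let $\bar v^2,\bar v^3$ be the last two unit steps in the table. Let $\omega_1,\omega_2$ be the components of $\xi$ along the orthonormal directions of $E\bar v^2$ and $E\bar v^3$. Define

$$C(\xi)\equiv\omega_1^3-3\omega_1^2\omega_2-3\omega_1\omega_2^2+\omega_2^3 .$$

This is the real part minus the imaginary part of $(\omega_1+i\omega_2)^3$. It is invariant under $S$, which rotates the $\omega$-plane through $120^\circ$. Its constant third derivative satisfies

$$\nabla^3C(\bar v^2,\bar v^2,\bar v^3)<0,\qquad \nabla^3C(\bar v^2,\bar v^3,\bar v^3)<0. \tag{9}$$

Given $\nu>0$, call a smooth function $F$ *admissible* if it is strictly convex, has bounded level sets, and its derivatives of orders one to three differ from those of $F_0+\nu C$ by at most $\nu^2$ on $\|\xi\|\le6$.

Three propositions will be proved. In them $W_1$ is fixed sufficiently small, and then $\nu$ is fixed sufficiently small. The constants in I and II are uniform over admissible $F$ and $\xi^0\in W$.

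**I:** The planar process is infinite, with $\|\xi^k\|\le5$ and $\rho_k\ge\exp(-K\varphi^k)$. There is a fixed compact set $W^*\subset\operatorname{int}W$ such that

$$E\xi^k\in W^*,\qquad -4\le e'\xi^k\le-3\qquad(k\ge4). \tag{10}$$

**II:** There is a $K_0$ such that, if $0<\lambda\le\exp(-K_0\varphi^m)$, the points $\tilde\xi^k$ of the DVMM on $F$, started at $\xi^0$ with matrix $\lambda I$, satisfy

$$\|\tilde\xi^k-\xi^k\|\le\sqrt\lambda\qquad(0\le k\le m). \tag{11}$$

**III:** There are an even integer $d\ge4$ and a convex homogeneous polynomial $P(u,h)$ of degree $d$ on $e^\perp\times R$, even in $u_4$, with $h\,\partial P/\partial h\ge0$ and with $P>0$ away from the origin. On $\|u\|\le6$, the derivatives of orders one to three of $P(u,1)$ are within $2\nu^2/3$ of those of $Q_0+\nu C$.

*Proof of I.* By symmetry assume $\xi^0\in W_1$. Until the last paragraph of this proof the constants do not depend on $\nu$.

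For small $W_1$ and $\nu$, every unit vector $v\in\Pi$ has $\|Ev\|\ge\frac12$. By (6),

$$v'\nabla^2F(\xi)v\ge\mu/10\qquad\text{if }\|\xi\|\le6,\ \|v\|=1,\ \|Ev\|\ge\tfrac13. \tag{12}$$

Line minimizers in these directions thus depend continuously on the data. As $\nu\to0$, the points $\xi^1,\dots,\xi^4$ tend uniformly to those generated by $F_0$ from $\xi^0$. These in turn are near the tabulated points.

Let $k\ge3$. Assume that $\xi^2,\dots,\xi^{k+1}$ lie in $D_3$ and have norm at most 5. Assume also that $v^2,\dots,v^k$ lie alternately in small fixed neighborhoods of $\bar v^2$ and $\bar v^3$. Let $G^j$ be the mean Hessian of $F$ along step $j$, so that $y^j=G^j\sigma^j$. Since $g^k\perp\sigma^{k-1}$ and $y^{k-1}\perp\sigma^k$,

$$(g^{k+1})'\sigma^{k-1}=(\sigma^{k-1})'(G^k-G^{k-1})\sigma^k .$$

The third derivative of $F_0$ vanishes on $D_3$, so

$$G^k-G^{k-1}=\tfrac\nu2\nabla^3C(\sigma^{k-1}+\sigma^k,\cdot,\cdot)+O\big(\nu^2(\rho_{k-1}+\rho_k)\big). \tag{13}$$

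The two leading terms obtained by substitution have the same sign, by (9). Hence

$$-(g^{k+1})'v^{k-1}\asymp\nu\rho_k(\rho_{k-1}+\rho_k). \tag{14}$$

Now $g^{k+1}\perp v^k$, and $v^{k-1},v^k$ are uniformly independent. The component of $g^{k+1}$ in $\Pi$ therefore has the size given by (14).

Within $\Pi$, the vector $v^{k-1}$ is orthogonal to $G^{k-1}v^k$, and the next search line is orthogonal to $G^kv^k$. By (12) and (13) the angle between $v^{k-1}$ and that line is $O(\nu(\rho_{k-1}+\rho_k))$. The sign in (14) determines the descent direction, and (12) determines the size of the step. Thus

$$\|v^{k+1}-v^{k-1}\|\le K\nu(\rho_{k-1}+\rho_k),\qquad \rho_{k+1}\asymp\nu\rho_k(\rho_{k-1}+\rho_k). \tag{15}$$

In particular $\rho_{k+1}\le K\nu\rho_k$. Summing, the total displacement after $\xi^4$ is $O(\nu)$, and so is the total change in the even directions and in the odd directions. For small $\nu$ the induction hypotheses therefore persist for all $k$. Since $e'\xi^4=-2\sqrt3$ in the table, (10) follows, with $W^*$ a small compact neighborhood of the images of $T(W_1)$ under $I$, $S$ and $S^{-1}$.

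Finally, (15) gives $\rho_{k+1}\ge\alpha\nu\rho_k\rho_{k-1}$. The numbers $L_k\equiv-\log(\alpha\nu\rho_k)$ satisfy $L_{k+1}\le L_k+L_{k-1}$, so $L_k\le K\varphi^k$. This proves I.

*Proof of II.* The first steps agree. By (4) and (5), the second direction of the DVMM lies in $\Pi$ and is orthogonal to $y^0$, so the second steps agree also.

Define $J^k$ by applying (5) to $J^0\equiv0$ with the pairs $(\sigma^k,y^k)$ of the planar process. These matrices are positive semidefinite, with range in $\Pi$. By (12), $a_k\asymp\rho_k^2$ and $\|y^k\|\le K\rho_k$. Hence $\|J^k\|\le K^k$.

For $v\in\Pi$ put $\hat v\equiv v-y^k(\sigma^k)'v/a_k$, and let $\hat v_\Pi$ be its component in $\Pi$. Then

$$v'J^{k+1}v=\hat v_\Pi'J^k\hat v_\Pi+((\sigma^k)'v)^2/a_k,\qquad \|v\|\le\|\hat v_\Pi\|+K|(v^k)'v| .$$

When $k=1$, the first term is $((\sigma^0)'\hat v_\Pi)^2/a_0\ge\alpha\|\hat v_\Pi\|^2$, because $\hat v_\Pi\perp\sigma^1$. Induction gives $v'J^kv\ge K^{-k}\|v\|^2$ on $\Pi$ for $k\ge2$.

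Since $J^ky^{k-1}=\sigma^{k-1}$, the vector $-J^kg^k\in\Pi$ is orthogonal to $y^{k-1}$. It is therefore the search direction of the planar process. By (4), the component of $g^k$ in $\Pi$ has norm at least $a_k/\rho_k\ge\alpha\rho_k$. Using I, choose $K_1$ so large that

$$\|J^k\|,\quad 1/\rho_k,\quad 1/\|J^kg^k\|\ \le\ \Lambda_k\equiv\exp(K_1\varphi^k)\qquad(k\ge2).$$

Let $\Delta_k\equiv\|\tilde\xi^k-\xi^k\|+\|H^k-J^k\|$. Then $\Delta_2\le K\lambda$. Suppose that $\Delta_k\le\Lambda_k^{-5}$. The two unit search directions differ by at most $K\Lambda_k^2\Delta_k$. By (12), so do the two line minimizers. The two pairs $(\sigma,y)$, each divided by $\rho_k$, then differ by at most $K\Lambda_k^3\Delta_k$.

Formula (5) is affine in the matrix and is unchanged by this division. After the division its denominator is bounded away from zero. Hence, for $K_1$ large,

$$\Delta_{k+1}\le K\Lambda_k^4\Delta_k\le\Lambda_k^5\Delta_k .$$

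Since $\sum_{j=2}^m\varphi^j\le3\varphi^m$, induction gives

$$\Lambda_k^5\Delta_k\le K\lambda\exp(15K_1\varphi^m)\le\sqrt\lambda\le1\qquad(2\le k\le m)$$

when $K_0$ is large. This justifies the supposition at each step and proves II.

*Proof of III.* Choose a polynomial $Q$ on $e^\perp$, even in $u_4$, whose derivatives of orders one to three are within $\nu^2/3$ of those of $Q_0+\nu C$ on $\|u\|\le10$. For small $\nu$ its Hessian is positive definite there, by (6). Add a constant to $Q$ so that, on this ball,

$$Q>0,\qquad Q\,\nabla^2Q\succeq\nabla Q\,(\nabla Q)'. \tag{16}$$

Let $d_1$ be the degree of $Q$. For even $d>d_1+2$ define

$$P(u,h)\equiv h^dQ(u/h)+8^{-d}(\|u\|^2+h^2)^{d/2}. \tag{17}$$

For $h=1$ and $\|u\|\le6$, the second term and its first three derivatives tend to zero as $d\to\infty$. This gives the required approximation.

By homogeneity and continuity, it is enough to verify $\nabla^2P\succeq0$ and $\partial P/\partial h\ge0$ at $h=1$. There the second term of (17) has smallest Hessian eigenvalue and $h$-derivative at least $d\,8^{-d}\|u\|^{d-2}$. There are two cases.

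(A) $\|u\|<10$. By (16), $Q^{1/d}$ is convex on this ball. Hence $hQ^{1/d}(u/h)$ is positive and convex on the cone $\|u\|<10h$, and so is its $d$th power, the first term of (17). The $h$-derivative of that term is $dQ-u'\nabla Q$, which is positive for large $d$.

(B) $\|u\|\ge10$. The first and second derivatives of the first term are at most $Kd^2\|u\|^{d_1}$, with $K$ independent of $d$. On the other hand,

$$d\,8^{-d}\|u\|^{d-2}\ge d\,10^{-d_1-2}(10/8)^d\|u\|^{d_1}.$$

So the second term dominates for large $d$.

Finally, $P(u,h)\ge P(u,0)=8^{-d}\|u\|^d$, and $P(0,h)>0$ for $h\ne0$. This proves III. No choice made so far depends on $n$, $r$ or $\{m_c\}$.

*Conclusion of the proof.* Put $p\equiv r(d-1)+1$, which is even, and define

$$f(u+ze)\equiv P(u,z^r)+\frac{z^p}{\sqrt3\,p}\qquad(u\perp e). \tag{18}$$

The Hessian of $f$ is the sum of a positive semidefinite matrix arising from $\nabla^2P$ and the matrix

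$$\big[r(r-1)z^{r-2}\,\partial P/\partial h+(p-1)z^{p-2}/\sqrt3\big]ee'.$$

The bracket is nonnegative, since $z^{r-2}$ has the sign of $h=z^r$. Thus $f$ is a convex polynomial of degree at most $rd$ whose only minimizer is $0$.

For $z>0$ put $\epsilon\equiv z^{r-1}$ and $F_z(\xi)\equiv z^{-rd}f(ze+z^r\xi)$. Up to an additive constant,

$$F_z(u+\zeta e)=P\big(u,(1+\epsilon\zeta)^r\big)+\frac{(1+\epsilon\zeta)^p-1}{\sqrt3\,p\,\epsilon}.$$

As $z\to0$ this tends to $P(u,1)+\zeta/\sqrt3$, with all derivatives, on bounded sets. By III and (6), $F_z$ is admissible for small $z$. A cycle on $f$ with matrix $I$ corresponds to a cycle on $F_z$ with matrix $\lambda I$, where $\lambda=z^{r(d-2)}\le\epsilon$.

Suppose that

$$x_c^0=z_ce+z_c^r\xi_c^0,\qquad \xi_c^0\in W,\qquad 0<z_c<\bar z, \tag{19}$$

and that $\epsilon_c\equiv z_c^{r-1}$ satisfies

$$\log(1/\epsilon_c)\ge K_0\varphi^{m_c}. \tag{20}$$

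Let $u+\zeta e$ be the last point of the cycle in the scaled variables. By (ii), (10) and (11), $u$ is within $\sqrt{\epsilon_c}$ of $W^*$, and $-5\le\zeta\le-2$. Moreover

$$z_{c+1}=z_c(1+\epsilon_c\zeta),\qquad \xi_{c+1}^0=(1+\epsilon_c\zeta)^{-r}u .$$

If $\bar z$ is small, (19) therefore holds for $c+1$, and

$$1\le1/\epsilon_{c+1}-1/\epsilon_c\le6r. \tag{21}$$

By (iii), $\bar z$ can also be taken so small that $\log(\bar z^{1-r}+c-1)\ge K_0\varphi^{m_c}$ for every $c$. Start in the open set

$$\{ze+z^r\xi:\ \xi\in\operatorname{int}W,\ 0<z<\bar z\}.$$

Then (19), (20) and (21) hold for all $c$ by induction. Thus $z_c\asymp c^{-1/(r-1)}$. Every point of cycle $c$ is within $6z_c^r$ of $z_ce$, which gives (a) and (b). Q.E.D.

The first step of each cycle already guarantees this rate. In the worst case the other steps do not improve its order.

## Theorem 2 [Matching Upper Bound]

If: (i) $f$ is the polynomial constructed in Theorem 1,

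(ii) the RDVMM is applied with the corresponding $H^0$, any starting point, and any cycle lengths $m_c\ge1$,

then either the method terminates at $x^*$, or $\|x_c^0\|\le Kc^{-1/(r-1)}$ for all $c$.

**Proof:** As before take $n=4$ and $H^0=I$. Work in the initial level set, and put $R\equiv\|(u,z^r)\|$.

The two terms of $\partial f/\partial z$ have the same sign, so $|\partial f/\partial z|\ge|z^r|^{d-1}/\sqrt3$. The function $\|\nabla_uP\|+|h|^{d-1}$ is homogeneous of degree $d-1$ and positive away from the origin. Hence $\|\nabla f\|\ge\alpha R^{d-1}$.

Within distance $R$ of the point, $\|\nabla^2f\|\le KR^{d-2}$, because $p-2\ge r(d-2)$. A move along $-\nabla f$ whose length is a small fixed multiple of $R$ thus lowers $f$ by at least $\alpha R^d$. Also $f\le KR^{p/r}$ and $rd=p+r-1$. Therefore

$$f(x_{c+1}^0)\le f(x_c^0)-\alpha f(x_c^0)^{1+(r-1)/p}.$$

So $f(x_c^0)^{-(r-1)/p}$ grows by at least a fixed amount in each cycle. Since $\|x\|^p\le Kf(x)$ on the level set, the result follows. Q.E.D.

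The next theorem is included to show that the slow rate is due to resetting. Its bound is not claimed to be best possible.

## Theorem 3 [Convergence without Resets]

If: (i) $f$ is a convex polynomial with a unique minimizer $x^*$,

(ii) the DVMM is applied from any $x^0$ and any symmetric positive definite $H^0$,

then either the method terminates at $x^*$, or $k^A\|x^k-x^*\|\to0$ for every $A>0$.

**Proof:** Take $x^*=0$ and $f(0)=0$. Two consequences of the equivalence of norms on polynomials of bounded degree are needed. First, since $f$ increases along rays from the origin, $f(x)\ge\alpha\|x\|^{\deg f}$ on bounded sets. Second, if $f$ varies by at most $\delta$ on a compact convex set $\Gamma$, then

$$|v'\nabla f(x)|+v'\nabla^2f(x)v\le K\delta\qquad(x\in\Gamma,\ v\in\Gamma-\Gamma), \tag{22}$$

with $K$ independent of $\Gamma$. Indeed, by John's theorem an affine change of variables puts $\Gamma$ between concentric balls of radii $1$ and $n$ in its affine hull.

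By the first fact, it suffices to contradict the supposition that, for some fixed $A>0$, $f(x^N)\ge N^{-A}$ for arbitrarily large $N$. The constants below do not depend on $N$.

Let $B^k\equiv(H^k)^{-1}$ and $Y^k\equiv y^k(y^k)'/a_k$. The inverse form of (5), with (4), gives

$$B^{k+1}=B^k-\frac{t_k}{a_k}g^k(g^k)'+Y^k,\qquad \det B^{k+1}=\frac{\det B^k}{t_k}. \tag{23}$$

By the Cauchy–Schwarz inequality, $Y^k$ is bounded above by the mean Hessian along step $k$. Hence $B^k\preceq KN\,I$ for $k\le N$. Convexity gives $\|g^k\|\ge\alpha N^{-A}$. With $b\equiv2A+2$ and $N$ large, it follows for $k<N$ that

$$a_k/t_k=(g^k)'H^kg^k\ge N^{-b},\qquad t_k\le N^{b+1},\qquad \prod_{l<N}t_l\ge\alpha N^{-n}.$$

Call $k<N$ *good* if $t_k\ge N^{-1/4}$. The last two inequalities show that at least $\alpha N$ indices are good. A good index has $a_k\ge\tau\equiv N^{-b-1}$.

Let $Z=\{i,\dots,j-1\}$, with $j\le N$, contain a good index. Let $\Gamma$ be the convex hull of $x^i,\dots,x^j$, and put

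$$\delta(Z)\equiv f(x^i)-\min_\Gamma f,\qquad M(Z)\equiv\tau I+\sum_{k\in Z}Y^k.$$

Applying (22) to each step gives $\sum_{k\in Z}a_k\le K\delta(Z)$. In particular $\tau\le K\delta(Z)$, and

$$\alpha\tau^{n+1}\le\delta(Z)\det M(Z)\le KN^n. \tag{24}$$

Two propositions complete the proof.

**I:** $\ \delta(Z)\le KN\,(g^i)'[B^j+M(Z)]^{-1}g^i$.

Write $\|v\|_k^2\equiv v'B^kv$. By (22), $v'Y^kv\le K\delta(Z)$ for $k\in Z$ and $v\in\Gamma-\Gamma$. The matrix $B^{k+1}-Y^k$ annihilates $\sigma^k$ and is at most $B^k$. Hence, for $i\le l\le k<j$,

$$\|x^{k+1}-x^l\|_{k+1}^2\le\|x^k-x^l\|_k^2+K\delta(Z).$$

Summing over $k$ gives $\|x^j-x^l\|_j^2\le KN\delta(Z)$. Therefore $v'[B^j+M(Z)]v\le KN\delta(Z)$ for all $v\in\Gamma-\Gamma$.

Let $v$ be $x^i$ minus the minimizer of $f$ on $\Gamma$. Then $\delta(Z)\le(g^i)'v$ by convexity, and the Cauchy–Schwarz inequality gives I.

**II:** If $N$ is large and $Z$ contains $L\ge N^{9/10}$ good indices, then some subinterval $\hat Z$ contains at least $L/(\log N)^2$ good indices and satisfies

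$$\delta(\hat Z)\det M(\hat Z)\le N^{-1/2}\,\delta(Z)\det M(Z). \tag{25}$$

For $i\le k\le j$ put $X^k\equiv B^k+\sum_{l=k}^{j-1}Y^l+M(Z)$. These matrices lie between $\tau I$ and $KN\,I$. They decrease with $k$, since (23) gives

$$X^k-X^{k+1}=(t_k/a_k)\,g^k(g^k)'. \tag{26}$$

Divide $Z$ into $\lceil\log N\rceil$ consecutive blocks with nearly equal numbers of good indices. The total decrease of $\log\det X^k$ is at most $K\log N$. So on some block $\{i_1,\dots,j_1-1\}$ it is at most $K$, and

$$X^{i_1}\preceq KX^{j_1}\preceq2K[B^{j_1}+M(Z)]. \tag{27}$$

Put $q_k\equiv(g^k)'(X^{i_1})^{-1}g^k$. Summing (26) over the block and taking a trace gives $\sum t_kq_k/a_k\le n$. Hence $(\sum\sqrt{t_kq_k})^2\le K\delta(Z)$. Among the first half of the good indices of the block there is therefore a $k$ with

$$q_k\le KN^{1/4}(\log N)^4L^{-2}\delta(Z).$$

Let $\hat Z\equiv\{k,\dots,j_1-1\}$, which has the required number of good indices. Put $\kappa\equiv\det M(Z)/\det M(\hat Z)$. Since $M(\hat Z)\preceq M(Z)$, we have $\kappa\ge1$ and $M(Z)\preceq\kappa M(\hat Z)$. Proposition I and (27) now give

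$$\delta(\hat Z)\le KN\kappa q_k\le K\kappa N^{-11/20}(\log N)^4\delta(Z),$$

which implies (25) for large $N$.

Starting with $Z=\{0,\dots,N-1\}$, Proposition II can be applied any fixed number of times once $N$ is large. This contradicts (24). Q.E.D.

## Corollary 1 [The Cost of Resetting]

Let $f$ and $H^0$ be as in Theorem 1, and fix a period $m\ge4$, for example $m=n+1$. From a nonempty open set of starting points, the number of steps the RDVMM needs to reach $\|x^k-x^*\|\le\eta$ is of exact order $\eta^{-(r-1)}$ as $\eta\to0$. From every starting point the DVMM needs $O(\eta^{-\beta})$ steps, for each $\beta>0$.

**Proof:** Apply Theorems 1 and 3. Q.E.D.

At a positive definite Hessian, the comparison raised in [13] is between two kinds of superlinear convergence. Corollary 1 shows that at a singular minimizer the difference can be much larger. The stationarity of limit points proved in [13] rests on the first step of each cycle, and by Theorems 1 and 2 the worst rate on (18) is exactly the one that this step provides.

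The closest earlier lower bound appears to be that of Forsythe [8]. He showed that conjugate gradients on a quadratic converge only linearly when the cycles are too short for termination. Gebken [9] observed numerically that too frequent resets can stall BFGS on a nonsmooth function. In Theorem 1 the period may exceed the dimension by any fixed amount. For conjugate gradients, Crowder and Wolfe [2] found the opposite effect, in which omitting the standard start and restart causes slow convergence.

The recent examples of Liu, Li and Wen [11] and Xu and Hu [18] limit the rate of the method without resets, but at a positive definite Hessian, where convergence remains superlinear. Without strong convexity, Ding, Jin, Yang and Zhou [5] prove an $O(1/k)$ bound on function values for BFGS with an Armijo–Wolfe search and bounded level sets. Their lower bound, for gradients, uses a dimension which grows with the number of steps. Jin, Ren, Ho and Mokhtari [10] prove linear convergence for powers of a least squares norm, with unit steps and the exact initial Hessian. None of these four papers concerns resets.

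Several ideas used here are older. A model which cycles through coordinate directions in three variables recalls Powell [15]. Periodic orbits were realized by polynomials in the nonconvex examples of Dai [3] and Mascarenhas [12]. The recurrence (15) is a two variable product estimate of the kind discussed by Powell [17]. The use of traces and determinants in Theorem 3 descends from Powell [14, 16].

The construction has definite limits. The constant $d$ has not been computed. The open set is a narrow region about one ray, and it shrinks as the period grows. The case $n=2$ and periods below four are not covered. The Hessian of (18) is zero at $x^*$, and Proposition II of Theorem 1 depends on the resulting mismatch of scale with $H^0$. The lower bound therefore does not cover methods which rescale the matrix to the current curvature at each reset.
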